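# Global Convergence of Regularised KL Flows via Smooth Majorants

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the gradient flow of the kernel-regularised KL divergence, known as the KALE flow, converges to its target from every initial distribution of finite entropy. This was previously known only under an unverified hypothesis on the entire trajectory. The result holds for Sobolev kernels and smooth positive targets on the torus, at any fixed regularisation below a threshold, and an example shows that the threshold is needed. We also prove that $k$ steps of the noiseless algorithm with $n$ particles and $m$ target samples give squared MMD error $O(1/k+1/n+1/m)$, and we connect the flow to the Langevin diffusion.

## 1. Introduction

A standard way to move a distribution $P$ towards a target $Q$ known only through samples is to fit a function that discriminates between them and let mass descend its gradient. The discriminator can be obtained by maximising a variational lower bound on the Kullback-Leibler (KL) divergence with an RKHS penalty (Nguyen et al., 2010; Ruderman et al., 2012). The resulting dynamics is the KALE flow (Glaser et al., 2021; see also Stein et al., 2024). It was proposed as a better behaved alternative to the gradient flow of the maximum mean discrepancy (MMD) (Arbel et al., 2019).

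Whether this flow reaches its target has remained open. Glaser et al. (2021) prove an $O(1/t)$ rate *assuming* that a weighted negative Sobolev distance stays bounded along the trajectory. For a quadratic analogue, Chen et al. (2025) prove convergence up to a residual term, under regularity conditions along the flow, and ask for an analysis of other regularised $f$-divergences. For MMD flows on the torus, Chizat et al. (2026) prove global convergence for the Coulomb kernel and local convergence for smoother Sobolev kernels. Lin & Rigollet (2026) obtain global convergence for uniform targets. Other recent work alters the dynamics (Tian et al., 2026; Desai et al., 2026) or studies non-smooth energy kernels (Rosenzweig et al., 2026). None of these results gives unconditional convergence of the KALE flow.

One step of our proof resembles the observation of Ruderman et al. (2012) that a convex dual becomes smaller when its supremum is *restricted* to probability measures. They apply it to the $f$-divergence term of their estimator. We use the positivity of $P$ in the kernel term. There it allows a rough discriminator to be replaced by any smooth function lying above it, and a suitable choice yields a log-Sobolev inequality for the regularised divergence. The rest of this section proves that inequality.

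In section 2 we deduce global convergence, first for the flow and then for the sample-based particle algorithm. Section 3 shows that convergence can fail under heavy regularisation. Two ideas are borrowed. Tracking entropy along the flow of a different functional is the flow interchange technique of Matthes et al. (2009), and entropy plays this role for interaction energies in (Lin & Rigollet, 2026). Tracking the joint entropy of all the particles follows the analysis of Stein variational gradient descent in (Banerjee et al., 2025).

### 1.1. Witnesses and Restricted Duals

We work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalised Lebesgue measure $dx$. Hats denote Fourier coefficients. The Sobolev seminorms and norms are
$$|h|_\ell^2:=\sum_{j\ne0}|j|^{2\ell}|\hat h_j|^2,\qquad \|h\|_{H^\ell}^2:=|\hat h_0|^2+|h|_\ell^2 .$$

Fix $s>d/2+2$ and weights $w_j=w_{-j}\ge0$ such that, for all $j,k\in\mathbb Z^d$,
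$$w_j\ge c|j|^{2s},\qquad |w_j-w_k|\le C|j-k|\,(|j|+|k|)^{2s-1}.\tag{1}$$
On real functions in $H^s$ put $\langle g,h\rangle:=\sum_jw_j\hat g_j\overline{\hat h_j}$ and $\|h\|^2:=\langle h,h\rangle$. If $w_0>0$, this is the RKHS norm of the kernel $\sum_jw_j^{-1}e^{ij\cdot(x-y)}$. Periodic Matérn kernels of any bandwidth and of smoothness greater than $2$ are examples. If $w_0=0$, constants are unpenalised. In both cases, for probability measures $P$ and $S$,
$$\mathrm{MMD}(P,S):=\sup_{\|\psi\|\le1}\int\psi\,d(P-S)=\Big(\sum_{j\ne0}\frac{|\hat P_j-\hat S_j|^2}{w_j}\Big)^{1/2}\le C .$$

The target is $Q=e^{-V}dx$ with $V$ smooth. No convexity is assumed. Every such $Q$ satisfies a log-Sobolev inequality (Bakry et al., 2014, chapter 5): there is $\kappa>0$ such that, for all $u\in C^1$,
$$\mathrm{Ent}_Q(e^u):=\mathbb E_Q[ue^u]-\mathbb E_Q[e^u]\ln\mathbb E_Q[e^u]\le\frac1{2\kappa}\mathbb E_Q\big[|\nabla u|^2e^u\big].\tag{2}$$

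Throughout, $c$ and $C$ denote positive constants depending only on $d$, $s$, the weights and $V$. Subscripts indicate further dependence. Sobolev embedding and (1) give
$$\|\psi\|_{C^2}\le C\|\psi\|_{H^s}\le C\big(|\psi|_s+\min|\psi|\big),\qquad c|\psi|_s\le\|\psi\|\le C\|\psi\|_{H^s}.\tag{3}$$
In particular, $\|\nabla\psi\|_{C^1}\le C\|\psi\|$.

For $\lambda>0$, the regularised divergence from $P$ to $S$ is
$$F_S(P):=\max_{h\in H^s}\Big\{\mathbb E_P[h]-\mathbb E_S[e^h-1]-\frac\lambda2\|h\|^2\Big\},\tag{4}$$
and we write $F:=F_Q$. For $w_0>0$ this is the KALE of Glaser et al. (2021), without their factor $1+\lambda$, which only rescales time. For $w_0=0$, optimising over an additive constant turns the middle term into $\ln\mathbb E_S[e^h]$ and gives the tighter estimator of Ruderman et al. (2012). All our results cover both versions.

**Lemma 1.** *For any $\lambda>0$ and probability measures $P,S$, the maximum in (4) is attained at a unique function $h$, called the witness. With $R:=e^hS$, the following hold.*

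*(a) $\int\psi\,d(P-R)=\lambda\langle h,\psi\rangle$ for all $\psi\in H^s$, and $h\in H^{s+2}$.*

*(b) $h$ has a zero. Hence $\|h\|$, $|h|_s$ and $\|h\|_{H^s}$ are comparable.*

*(c) $F_S(P)=\mathbb E_S[he^h-e^h+1]+\frac\lambda2\|h\|^2$, and $\frac\lambda2\|h\|^2\le F_S(P)\le\frac1{2\lambda}\mathrm{MMD}^2(P,S)$. In particular $\|h\|\le C/\lambda$.*

*(d) If $\lambda\le1$ then $F_S(P)\ge c\,\mathrm{MMD}^2(P,S)$.*

*(e) If $\tilde h$ is the witness for $(\tilde P,S)$ then $\|h-\tilde h\|\le\mathrm{MMD}(P,\tilde P)/\lambda$.*

*Proof.* Since $y-e^y\le-|y|$ and $\|h-\hat h_0\|_\infty\le C|h|_s$, the objective is at most $1+C|h|_s-|\hat h_0|-c\lambda|h|_s^2$. It therefore tends to $-\infty$ as $\|h\|_{H^s}\to\infty$. Its second derivative is $-\mathcal A$, where
$$\mathcal A(\psi,\psi):=\lambda\|\psi\|^2+\mathbb E_S[\psi^2e^h]\tag{5}$$
is coercive on $H^s$ by (3). So there is a unique maximiser, and the identity in (a) is its first order condition. That identity shows that $w_j\hat h_j$ is bounded in $j$, so $h\in H^{s+2}$ because $2s-4>d$.

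Taking $\psi=1$ gives
$$1-\mathbb E_S[e^h]=\lambda w_0\hat h_0.\tag{6}$$
This is impossible if $h$ is everywhere positive or everywhere negative, which with (3) proves (b). Taking $\psi=h$ gives the identity in (c). The bounds in (c) follow from $ye^y-e^y+1\ge0$ and from using $e^y-1\ge y$ in (4).

For (d), let $\psi$ be a function with $\hat\psi_0=0$ attaining the MMD. Substituting $\tau\psi$ in (4) gives $F_S(P)\ge\tau\,\mathrm{MMD}(P,S)-C\tau^2$ for $\tau\in[0,1]$, and we take $\tau=c\,\mathrm{MMD}(P,S)$. For (e), subtract the two instances of (a) with $\psi=h-\tilde h$ and use $(h-\tilde h)(e^h-e^{\tilde h})\ge0$. $\square$

We now describe how positivity is used. The dual of a convex functional $\Gamma$ on signed measures is $\Gamma^\star(h)=\sup_\mu\{\int h\,d\mu-\Gamma(\mu)\}$. If $\mu$ ranges only over probability measures, the supremum is monotone in $h$ and is therefore at most $\inf_{\phi\ge h}\Gamma^\star(\phi)$. When $\Gamma$ is a squared Hilbert distance, this can be far smaller than $\Gamma^\star(h)$. We need the following concrete form. Since $P\ge0$, Lemma 1(a) gives, for every $\phi\in H^s$ with $\phi\ge h$,
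$$\lambda\|h\|^2=\int h\,d(P-R)\le\int(\phi-h)\,dR+\lambda\langle h,\phi\rangle.\tag{7}$$
The unrestricted choice $\phi=h$ makes (7) a tautology.

### 1.2. A Log-Sobolev Inequality for the Regularised Divergence

Let $L:=\Delta-\nabla V\cdot\nabla$, so that $\mathbb E_Q[g\,Lh]=-\mathbb E_Q[\nabla g\cdot\nabla h]$. With $h$ the witness for $(P,Q)$, define
$$D(P):=-\mathbb E_P[Lh].$$
We will see that $D(P)$ is the rate at which the flow reduces $KL(P,Q)$. If $h$ were the exact log density ratio, $D(P)$ would be the relative Fisher information.

**Theorem 2.** *There are $b\in(0,1)$ and $\lambda_0\in(0,1]$, depending only on $d$, $s$, the weights and $V$, such that for all $\lambda\le\lambda_0$ and all probability measures $P$,*
$$D(P)\ge(2\kappa-C\lambda^b)F(P)\ge\kappa F(P),\qquad\lambda\|h\|^2\le C\lambda^bD(P).\tag{8}$$

The constant of (2) is thus recovered as $\lambda\to0$. Unlike the classical inequality, (8) is informative for singular $P$, including empirical measures.

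The proof needs two lemmas. The first is a standard commutator estimate in the style of (Kato & Ponce, 1988).

**Lemma 3.** *For a smooth vector field $v$ and $h\in H^{s+1}$,*
$$|\langle h,v\cdot\nabla h\rangle|\le C\|h\|_{H^s}^2\sum_l(1+|l|)^{s+1}|\hat v_l| .$$

*Proof.* By density we may assume that $h$ is a trigonometric polynomial. The inner product is the real number $\sum_{j,k}iw_j(k\cdot\hat v_{j-k})\hat h_k\overline{\hat h_j}$. Adding its conjugate, with $j$ and $k$ exchanged, gives
$$2\langle h,v\cdot\nabla h\rangle=\sum_{j,k}i\,(w_jk-w_kj)\cdot\hat v_{j-k}\,\hat h_k\overline{\hat h_j}.$$
By (1),
$$|w_jk-w_kj|\le C|j-k|(1+|j|+|k|)^{2s}\le C(1+|j-k|)^{s+1}(1+|j|)^s(1+|k|)^s.$$
Apply Cauchy-Schwarz for each fixed $l=j-k$. $\square$

The second lemma supplies the function $\phi$ for (7). It says that a function of large norm has a majorant of much smaller norm that is close to it wherever $e^u$ carries mass.

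**Lemma 4.** *There is $a\in(0,1)$, depending only on $d$ and $s$, with the following property. Suppose that $u\in H^{s+1}$ has a zero, $\int e^u dx\le C_0$ and $\Lambda:=|u|_{s+1}\ge1$. Then there is a smooth $\phi\ge u$ with*
$$\|\phi\|_{H^{s-1}}\le C\Lambda^{1-a},\qquad\int(\phi-u)e^u\,dx\le C\Lambda^{-a}\Big(1+\int|\nabla u|^2e^u\,dx\Big),$$
*where $C$ may also depend on $C_0$.*

*Proof.* By (3), $\|u\|_{C^1}\le C\Lambda$. Thus $u\ge\max u-C$ on a ball of radius $1/\Lambda$, and the bound on $\int e^u$ gives
$$\max u\le M:=C_1(1+\ln\Lambda)$$
for some constant $C_1\ge1$. Define
$$\sigma:=\Lambda^{-1/s},\qquad\theta:=\sigma^{1/(2s+4)},\qquad N:=\theta^2/\sigma,\qquad T:=\theta/\sigma .$$
Then $1\le N\le T\le\Lambda$ and $\Lambda N^{-s-1}=\theta^2$. We first show that there is a set $B$ of measure $|B|\le CM\theta$ such that
$$\sup_{|y|\le2\sigma}|u(x+y)-u(x)|\le C\theta\,(1+|u(x)|)\qquad\text{for }x\notin B.\tag{9}$$
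Write $u=p+r$, where $p$ contains the frequencies $|j|\le N$.

*High frequencies.* Let $r^*(x):=\sup_{|y|\le2\sigma}|r(x+y)|$, and fix an integer $\ell\in(d/2,s+1]$. The Sobolev embedding on a ball, rescaled, bounds $r^*(x)^2$ by a constant times the average of $\sum_{|\beta|\le\ell}\sigma^{2|\beta|}|\partial^\beta r|^2$ over the ball of radius $2\sigma$ about $x$. Integrating in $x$,
$$\int(r^*)^2dx\le C\sum_{l=0}^{\ell}(\sigma N)^{2l}\,N^{-2s-2}\Lambda^2\le C\theta^4 .$$
Hence $r^*\le\theta$ outside a set of measure $C\theta^2$.

*Low frequencies.* Let $q$ be a real trigonometric polynomial of degree at most $N$ in each variable. On each coordinate circle, $q$ is constant or has at most $2N$ arcs of monotonicity. On each arc, the integral of $|\partial_iq|/(1+|q|)$ is at most $2\ln(1+\|q\|_\infty)$. Therefore
$$\int\frac{|\partial_iq|}{1+|q|}\,dx\le N\ln(1+\|q\|_\infty).$$
Fix an integer $k\ge s(s+2)+1$, so that $\Lambda\theta^{2k}\le\theta$. Since $\sum_j|\hat u_j|\le C\Lambda$, we have $\|\partial^\beta p\|_\infty\le C\Lambda N^{|\beta|}$. Apply the last display and Markov's inequality to each $q=\partial^\beta p$ with $|\beta|<k$. Outside a set of measure $CMN/T=CM\theta$, we obtain
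$$|\partial_i\partial^\beta p(x)|\le T(1+|\partial^\beta p(x)|)\qquad\text{for all }i\text{ and }|\beta|<k.$$
At such $x$, induction gives $1+|\partial^\beta p(x)|\le(2T)^{|\beta|}(1+|p(x)|)$ for $|\beta|\le k$. For $|y|\le2\sigma$, Taylor's theorem then yields
$$|p(x+y)-p(x)|\le C\sum_{l=1}^{k-1}(T\sigma)^l(1+|p(x)|)+C\Lambda(N\sigma)^k\le C\theta(1+|p(x)|).$$
Together with $r^*\le\theta$, this proves (9).

*The majorant.* Let $\bar u(x):=\max\{-M,\sup_{|y|\le\sigma}u(x+y)\}$. Let $\phi$ be the convolution of $\bar u$ with a fixed smooth probability density on the unit ball, rescaled to radius $\sigma$. Then
$$u(x)\le\phi(x)\le\max\Big\{-M,\sup_{|y|\le2\sigma}u(x+y)\Big\}\le M.$$
Since $|\bar u|\le M$, we have $\|\phi\|_{H^{s-1}}\le CM\sigma^{1-s}=CM\sigma\Lambda$. By (9),
$$\phi-u\le(-M-u)_++C\theta(1+|u|)+2M\mathbf 1_B .$$
We integrate this against $e^u$. The first term contributes at most $e^{-M}\le1/\Lambda$. The second contributes at most $CM\theta$, since $|u|e^u\le1+Me^u$. For the third, Hölder's inequality and the embedding $H^1\subset L^{2(d+1)/d}$, applied to $e^{u/2}$, give
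$$\int_Be^u\,dx\le C|B|^{1/(d+1)}\Big(1+\int|\nabla u|^2e^u\,dx\Big).$$
The quantity $M$ is logarithmic in $\Lambda$, while $\sigma$ and $\theta$ are negative powers of $\Lambda$. The lemma follows for any positive $a<1/(s(2s+4)(d+1))$. $\square$

*Proof of Theorem 2.* Let $\lambda\le1$, and put $R=e^hQ$, $Z=\mathbb E_Q[e^h]$ and $\Lambda=|h|_{s+1}$. If $\Lambda=0$ then $h=0$ and there is nothing to prove. Otherwise define
$$E:=\lambda\|h\|^2,\qquad I:=\int|\nabla h|^2dR,\qquad J:=\lambda\sum_i\|\partial_ih\|^2,$$
and note that $J$ is comparable to $\lambda\Lambda^2$. Lemma 1(a) with $\psi=Lh$, followed by Lemmas 3 and 1(b), gives
$$D(P)=-\int Lh\,dR-\lambda\langle h,Lh\rangle=I+J+\lambda\langle h,\nabla V\cdot\nabla h\rangle\ge I+J-CE.\tag{10}$$
We will prove that
$$E\le C\lambda^b(I+J).\tag{11}$$
The difficulty is that $I$ gives almost no control of $h$ where $h$ is very negative, which is where $P$ has missed part of the target.

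First, $c\le Z\le C$. The upper bound follows from (6) and $\|h\|_\infty\le C/\lambda$. If $Z<1$, then (6) forces $\hat h_0>0$, and Jensen's inequality gives $Z\ge e^{-\max V}$.

Let $\delta:=|h|_0/\Lambda\in(0,1]$. Hölder's inequality on the Fourier side gives $|h|_s\le\delta^{1/(s+1)}\Lambda$, so
$$E\le C\delta^{2/(s+1)}J.\tag{12}$$
Next let $v:=h-\ln Z$, so that $\|v\|_\infty\le2\|h\|_\infty\le C\Lambda$. By (2) and the elementary bound $ye^y-e^y+1\ge cy^2/(1+y^2)$,
$$I\ge2\kappa Z\,\mathbb E_Q[ve^v-e^v+1]\ge\frac{c\,\delta^2\Lambda^2}{1+\Lambda^2}.\tag{13}$$

If $\Lambda\le\lambda^{-1/4}$, then (13) gives $E\le C\lambda\Lambda^2\le C\lambda^{1/2}\delta^{-2}I$.

If $\Lambda>\lambda^{-1/4}$, then (13) gives $1\le C\delta^{-2}I$. We use the restricted bound (7) with the majorant of Lemma 4:
$$E\le C\Lambda^{-a}(1+I)+C\lambda\|h\|_{H^{s+1}}\|\phi\|_{H^{s-1}}\le C\Lambda^{-a}(\delta^{-2}I+J).$$

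In both cases $E\le C\lambda^{a/4}\delta^{-2}(I+J)$. Using this bound when $\delta^2\ge\lambda^{a/8}$, and (12) otherwise, proves (11) with $b=a/(8s+8)$.

Finally, (6) gives $Z\ln Z-Z+1\le(Z-1)^2\le\lambda w_0E$. By Lemma 1(c), (2) and (11),
$$F(P)=\mathrm{Ent}_Q(e^h)+(Z\ln Z-Z+1)+\frac E2\le\Big(\frac1{2\kappa}+C\lambda^b\Big)(I+J).$$
By (10) and (11), $D(P)\ge(1-C\lambda^b)(I+J)$. These two bounds and (11) give (8) once $\lambda_0$ is small enough. $\square$

## 2. Transport using RKHS witnesses

The flow started at $P_0$ is defined by
$$\dot X_t=-\nabla h_t(X_t),\qquad X_0=\mathrm{id},\qquad P_t=(X_t)_\#P_0,\tag{14}$$
where $h_t$ is the witness for $(P_t,Q)$ and $\#$ denotes push-forward. Equivalently, $\partial_tP_t=\operatorname{div}(P_t\nabla h_t)$.

**Theorem 5.** *For every $\lambda>0$, (14) has a unique global solution, along which $F$ is non-increasing. If $\lambda\le\lambda_0$ and $KL(P_0,Q)<\infty$, then for all $t>0$,*
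$$c\,\mathrm{MMD}^2(P_t,Q)\le F(P_t)\le\frac{KL(P_0,Q)}{\kappa t}.$$
*In particular, $P_t$ converges weakly to $Q$.*

The initial density may be unbounded and may vanish on most of the space. Some condition on $P_0$ is needed, since (14) cannot split an atom.

*Proof.* For continuous $Y:\mathbb T^d\to\mathbb R^d$, let $h^Y$ be the witness for $((\mathrm{id}+Y)_\#P_0,Q)$. The MMD between two such push-forwards is at most $C\|Y-\tilde Y\|_\infty$. By (3) and Lemma 1(c,e), the map $Y\mapsto-\nabla h^Y\circ(\mathrm{id}+Y)$ is therefore globally Lipschitz in the supremum norm. Picard's theorem gives a unique global solution. Moreover $t\mapsto\nabla h_t$ is Lipschitz into $C^1$, so each $X_t$ is a $C^1$ diffeomorphism.

By (4),
$$\int h_t\,d(P_{t'}-P_t)\le F(P_{t'})-F(P_t)\le\int h_{t'}\,d(P_{t'}-P_t).$$
The outer terms differ by $O(|t'-t|^2)$ by Lemma 1(e). Hence $\frac d{dt}F(P_t)=-\mathbb E_{P_t}|\nabla h_t|^2\le0$.

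A change of variables, together with $\frac d{dt}\ln\det\nabla X_t=-\Delta h_t(X_t)$, gives
$$KL(P_t,Q)-KL(P_0,Q)=\mathbb E_{P_0}\big[V(X_t)-V-\ln\det\nabla X_t\big]=-\int_0^tD(P_\tau)\,d\tau.\tag{15}$$
Monotonicity of $F$ and Theorem 2 now yield
$$\kappa tF(P_t)\le\int_0^tD(P_\tau)\,d\tau\le KL(P_0,Q).$$
Lemma 1(d) gives the MMD bound. Every Fourier coefficient of $P_t$ therefore converges to that of $Q$, which implies weak convergence. $\square$

In practice, time is discrete and both distributions are replaced by samples. Let $Q_m$ be the empirical measure of $m$ i.i.d. draws from $Q$. Independently, draw $x^0_1,\dots,x^0_n$ i.i.d. from $P_0$, and iterate
$$x_i^{k+1}=x_i^k-\gamma\nabla g^k(x_i^k),\qquad P^k:=\frac1n\sum_{i=1}^n\delta_{x_i^k},\tag{16}$$
where $g^k$ is the witness for $(P^k,Q_m)$. This is the particle descent of Glaser et al. (2021), without noise injection. For $w_0=0$, each step solves the dual program (9) of Ruderman et al. (2012).

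**Theorem 6.** *Let $\lambda\le\lambda_0$, $0<\gamma\le c\lambda^2$ and $KL(P_0,Q)<\infty$. Then for all $k,n,m\ge1$,*
$$\mathbb E\big[\mathrm{MMD}^2(P^k,Q)\big]\le C_\lambda\Big(\frac{KL(P_0,Q)}{\gamma k}+\frac1n+\frac1m\Big).$$

The bound concerns the last iterate and does not deteriorate with time. Neither the fixed regularisation nor the fixed step size leaves a residual error.

*Proof.* Write $F_m:=F_{Q_m}$ and $\xi:=|Q_m-Q|_{2-s}$. Since $2s-4>d$, we have $\mathbb E\xi^2\le C/m$. Also $\mathrm{MMD}(Q_m,Q)\le C\xi$. We condition on $Q_m$ until the last line.

*Replacing the target by its sample.* Fix any $P$. Let $h$ and $g$ be its witnesses against $Q$ and $Q_m$, and let $u=g-h$. By Lemma 1(a),
$$\lambda\langle u,\psi\rangle+\int\psi\,(e^g-e^h)\,dQ_m=\int\psi e^h\,d(Q-Q_m).\tag{17}$$
Both witnesses have $H^s$ norm at most $C/\lambda$, and $H^{s-2}$ is a Banach algebra. The right side of (17) is therefore at most $C_\lambda\xi\|\psi\|_{H^{s-2}}$ in absolute value.

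For $\psi=u$, the left side is at least $\lambda\|u\|^2+c_\lambda\mathbb E_{Q_m}[u^2]\ge c_\lambda\|u\|_{H^s}^2$ by (3). Thus $\|u\|_{H^s}\le C_\lambda\xi$. Substituting this back into (17) gives $|\langle u,\psi\rangle|\le C_\lambda\xi\|\psi\|_{H^{s-2}}$ for all $\psi\in H^s$, and so $|u|_{s+2}\le C_\lambda\xi$. Since $\mathbb E_Q[Lu]=0$,
$$|\mathbb E_P[Lu]|\le\|Lu\|\,\mathrm{MMD}(P,Q)\le C_\lambda\xi\,\mathrm{MMD}(P,Q).$$
Theorem 2, Lemma 1(d), Young's inequality and then Lemma 1(c) give
$$-\mathbb E_P[Lg]\ge c\,\mathrm{MMD}^2(P,Q)-C_\lambda\xi^2\ge c_1\lambda F_m(P)-C_\lambda\xi^2,\tag{18}$$
where $c_1>0$ does not depend on $\lambda$.

*The Hessian.* For $x\in(\mathbb T^d)^n$, let $P_x$ be its empirical measure, $g$ the witness for $(P_x,Q_m)$, and $G(x):=nF_m(P_x)$. The map $y\mapsto\delta_y$ is $C^2$ into $H^{-s}$, and the form $\mathcal A$ of (5) is coercive. By the implicit function theorem, $g$ is a $C^1$ function of $x$. Hence $G$ is $C^2$ with $\nabla_{x_i}G=\nabla g(x_i)$, and (16) is gradient descent on $G$.

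The derivative $\dot g$ of $g$ in a direction $v$ solves
$$\mathcal A(\dot g,\psi)=\frac1n\sum_iv_i\cdot\nabla\psi(x_i)\qquad\text{for all }\psi\in H^s.$$
It follows that
$$\nabla^2G=\operatorname{diag}\big(\nabla^2g(x_i)\big)+\Theta,\qquad v^\top\Theta v=n\mathcal A(\dot g,\dot g)\ge0 .$$
If $v$ is a coordinate vector, then $\lambda\|\dot g\|^2\le\mathcal A(\dot g,\dot g)\le C\|\dot g\|/n$, so $v^\top\Theta v\le C/(\lambda n)$. Using also Lemma 1(c), we obtain
$$\operatorname{tr}\Theta\le\frac C\lambda,\qquad\|\nabla^2G\|_{\rm op}\le\frac C\lambda,\qquad|\nabla G|^2+\|\nabla^2G\|_{\rm Frob}^2\le\frac{Cn}\lambda F_m(P_x)+\frac C{\lambda^2}.\tag{19}$$
Our step size satisfies $\gamma\|\nabla^2G\|_{\rm op}\le1/2$. So the map $x\mapsto x-\gamma\nabla G(x)$ does not increase $G$. It is also a diffeomorphism, since its lift is the identity minus a periodic contraction.

*The joint entropy.* Let $\mathcal H_k:=\frac1nKL(\mathrm{law}(x^k),Q^{\otimes n})$, so that $\mathcal H_0=KL(P_0,Q)$. We change variables, expand $V$ to second order, and use $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$. With (19), this gives
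$$\begin{aligned}\mathcal H_{k+1}-\mathcal H_k&=\frac1n\mathbb E\Big[\sum_i\big(V(x_i^{k+1})-V(x_i^k)\big)-\ln\det\big(\mathrm{Id}-\gamma\nabla^2G(x^k)\big)\Big]\\&\le\gamma\,\mathbb E\Big[\mathbb E_{P^k}[Lg^k]+\frac{C\gamma}\lambda F_m(P^k)\Big]+\frac{\gamma C_\lambda}n .\end{aligned}$$
By (18), and with the constant in $\gamma\le c\lambda^2$ small enough,
$$\mathcal H_{k+1}-\mathcal H_k\le-\tfrac12c_1\lambda\gamma\,\mathbb E F_m(P^k)+\gamma C_\lambda(\xi^2+1/n).$$
Sum over the steps. Since $\mathcal H_k\ge0$ and $F_m(P^k)$ is non-increasing,
$$\mathbb EF_m(P^k)\le C_\lambda\Big(\frac{KL(P_0,Q)}{\gamma k}+\xi^2+\frac1n\Big).$$
Lemma 1(d) gives $\mathrm{MMD}^2(P^k,Q)\le CF_m(P^k)+C\xi^2$. Averaging over $Q_m$ completes the proof. $\square$

### 2.1. Connections with the Langevin Diffusion

Glaser et al. (2021) show that the regularised divergence tends to the KL divergence as $\lambda\to0$ when the log density ratio lies in the RKHS. Convergence of functionals does not by itself imply convergence of their flows, but the second bound in (8) does. Let $\bar P_t$ be the law at time $t$ of the diffusion with generator $L$ started from $P_0$. This is the gradient flow of $KL(\cdot,Q)$.

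**Corollary 7.** *For $\lambda\le\lambda_0$, $KL(P_0,Q)<\infty$ and every smooth $\psi$,*
$$\sup_{t\ge0}\big|\mathbb E_{P_t}[\psi]-\mathbb E_{\bar P_t}[\psi]\big|\le C_\psi\lambda^b\big(1+KL(P_0,Q)\big).$$

*Proof.* Fix $t$, and let $\psi_\tau:=e^{(t-\tau)L}\psi-\mathbb E_Q[\psi]$ for $0\le\tau\le t$. The operator $L$ is elliptic, has a spectral gap in $L^2(Q)$, and commutes with its semigroup. Each fixed Sobolev norm of $\psi_\tau$ is therefore at most $C_\psi e^{-c(t-\tau)}$.

The difference to be bounded equals $\int_0^t\frac d{d\tau}\mathbb E_{P_\tau}[\psi_\tau]\,d\tau$. The integrand is $-\mathbb E_{P_\tau}[\chi_\tau]$, where $\chi_\tau:=L\psi_\tau+\nabla\psi_\tau\cdot\nabla h_\tau$. Integration by parts gives $\mathbb E_Q[\chi_\tau e^{h_\tau}]=0$. Lemmas 1(a) and 3 then yield
$$|\mathbb E_{P_\tau}[\chi_\tau]|=\lambda|\langle h_\tau,\chi_\tau\rangle|\le C_\psi e^{-c(t-\tau)}\big(\lambda+\lambda\|h_\tau\|^2\big).$$
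By (8) and (15), $\int_0^\infty\lambda\|h_\tau\|^2d\tau\le C\lambda^bKL(P_0,Q)$. Integrating in $\tau$ gives the result. $\square$

## 3. An Example

Theorem 5 requires $\lambda\le\lambda_0$. This section shows that the requirement cannot be dropped, even on the circle with smooth positive densities.

### 3.1. Construction

Let $d=1$ and $s=3$, and fix any $w_0\ge0$. For small $\varepsilon>0$, choose the other weights so that
$$K(x):=\sum_{j\ne0}w_j^{-1}e^{ijx}=K_0(x)+\varepsilon\sum_{j\ne0}|j|^{-6}e^{ijx},\qquad K_0(x):=5\cos x+\cos5x .$$
These weights satisfy (1). Let $P_*:=\frac12(\delta_{\pi/3}+\delta_{-\pi/3})$ and
$$g_*:=K_0*(P_*-\delta_0)=-K_0/2 .$$
The function $g_*$ is even, with $g_*'(\pm\pi/3)=0$ and $g_*''(\pm\pi/3)=15/2$. Fix $r\in(0,1/2)$ such that $g_*''\ge1$ on the union $\Omega$ of the two closed intervals of radius $r$ about $\pm\pi/3$.

Finally, writing $W_1$ for the Wasserstein-1 distance, choose $Q$ and $P_0$ with smooth positive densities such that
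$$W_1(Q,\delta_0)\le\varepsilon,\qquad W_1(P_0,P_*)\le\varepsilon,\qquad P_0(\Omega)\ge1-\varepsilon.$$
Markov's inequality gives $Q(\Omega)\le2\varepsilon$.

### 3.2. Results

**Proposition 8.** *If $\varepsilon$ is small enough and $\lambda\ge1/\varepsilon$, then $P_t(\Omega)\ge1-\varepsilon$ for all $t$. Hence $P_t$ does not converge weakly to $Q$.*

*Proof.* Constants in this proof are absolute. For any $P$, the oscillation of the witness is at most $2\sqrt{K(0)}\|h\|$, so Lemma 1(b,c) gives $\|h\|_\infty\le C/\lambda\le C\varepsilon$. Lemma 1(a) gives $\lambda h'=K'*(P-e^hQ)$. Substituting $K*(P-Q)/\lambda$ in (4), and using Lemma 1(c) for the upper bound, gives $|\lambda F(P)-\frac12\mathrm{MMD}^2(P,Q)|\le C\varepsilon$.

Put $[\mu]^2:=5|\hat\mu_1|^2+|\hat\mu_5|^2$ and $U(P):=\frac12[P-\delta_0]^2$. The preceding estimates show that, uniformly in $P$,
$$|\lambda F(P)-U(P)|\le C\varepsilon,\qquad\|\lambda h'-K_0'*(P-\delta_0)\|_\infty\le C\varepsilon.\tag{20}$$
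Since $F$ is non-increasing along the flow, for all $t$ we have
$$\int g_*\,d(P_t-P_*)+\tfrac12[P_t-P_*]^2=U(P_t)-U(P_*)\le C\varepsilon .$$

Suppose that $P_t(\Omega)\ge1-\varepsilon$. On $\Omega$, the function $g_*$ is minimised at $\pm\pi/3$, so the integral above is at least $-C\varepsilon$. Thus $[P_t-P_*]\le C\sqrt\varepsilon$, and (20) gives
$$\|\lambda h_t'-g_*'\|_\infty\le C\sqrt\varepsilon<r$$
for small $\varepsilon$. The velocity $-h_t'$ then points strictly into $\Omega$ at all four endpoints.

This applies at $t=0$. If there were a first time at which the velocity failed to point strictly inwards, no trajectory would have left $\Omega$ by then. We would still have $P_t(\Omega)\ge1-\varepsilon$ at that time, a contradiction. So no trajectory ever leaves $\Omega$. Since $\Omega$ is closed and $Q(\Omega)\le2\varepsilon$, weak convergence fails. $\square$

### 3.3. Discussion

The same proof applies to the MMD flow, with $K*(P-Q)$ in place of $\lambda h$ and $\frac12\mathrm{MMD}^2$ in place of $\lambda F$. Yet this kernel, target and initial distribution satisfy the hypotheses of Theorem 5. On one and the same problem, then, the MMD flow and the heavily regularised KL flow are trapped, while the KL flow with any sufficiently small fixed regularisation converges.

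## 4. Summary and Discussion

The positivity of $P$ lets the witness be compared with its smooth majorants. We used this to prove a log-Sobolev inequality for the regularised KL divergence that holds at every probability measure. For Sobolev kernels and smooth positive targets on the torus, it establishes global convergence of the KALE flow and of its tight variant whenever $\lambda\le\lambda_0$, with no hypothesis on the trajectory. It also gives Monte Carlo rates for the particle algorithm and convergence to the Langevin dynamics uniformly in time.

Several questions remain. The exponent $b$ and the threshold $\lambda_0$ produced by the proof are very small, and the constant $C_\lambda$ in Theorem 6 may be exponential in $1/\lambda$, so the results do not prescribe practical parameter values. The argument uses compactness of the domain and positivity of the target, and condition (1) excludes the Gaussian kernel. Lemma 4 also relies on the logarithmic growth of the derivative of $t\ln t$, so other $f$-divergences may need a different majorant.

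## References

Arbel, M., Korba, A., Salim, A., and Gretton, A. Maximum mean discrepancy gradient flow. *NeurIPS*, 2019.

Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

Banerjee, S., Balasubramanian, K., and Ghosal, P. Improved finite-particle convergence rates for Stein variational gradient descent. *ICLR*, 2025.

Chen, Z., Mustafi, A., Glaser, P., Korba, A., Gretton, A., and Sriperumbudur, B. K. (De)-regularized maximum mean discrepancy gradient flow. *JMLR*, 26(235):1–77, 2025.

Chizat, L., Colombo, M., Colombo, R., and Fernández-Real, X. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

Desai, A., Liu, J., Roplekar, S., and Rosenzweig, M. A jump-modified Wasserstein gradient flow for maximum mean discrepancy with energy kernels. arXiv:2610.29007, 2026.

Glaser, P., Arbel, M., and Gretton, A. KALE flow: A relaxed KL gradient flow for probabilities with disjoint support. *NeurIPS*, 2021.

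Kato, T. and Ponce, G. Commutator estimates and the Euler and Navier-Stokes equations. *Comm. Pure Appl. Math.*, 41, 1988.

Lin, Z. and Rigollet, P. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.

Matthes, D., McCann, R. J., and Savaré, G. A family of nonlinear fourth order equations of gradient flow type. *Comm. Partial Differential Equations*, 34, 2009.

Nguyen, X., Wainwright, M. J., and Jordan, M. I. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 56, 2010.

Rosenzweig, M., Slepčev, D., and Wang, L. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182, 2026.

Ruderman, A., Reid, M. D., García-García, D., and Petterson, J. Tighter variational representations of $f$-divergences via restriction to probability measures. *ICML*, 2012.

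Stein, V., Neumayer, S., Rux, N., and Steidl, G. Wasserstein gradient flows for Moreau envelopes of $f$-divergences in reproducing kernel Hilbert spaces. arXiv:2402.04613, 2024.

Tian, C., Sriperumbudur, B. K., Gretton, A., and Chen, Z. Sobolev regularized MMD gradient flow. arXiv:2605.11884, 2026.
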